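\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{ass}{Assumption}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\V{\mathbb{V}}
\def\cQ{\mathcal{Q}}
\def\cF{\mathcal{F}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cS{\mathcal{S}}
\def\1{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\title{High dimensional nonlinear time series with low rank dynamics:\\ the exact minimax prediction risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an $M$-dimensional time series whose dynamics is confined to an unknown subspace of fixed dimension, the other directions being Gaussian white noise. The hidden process can be any stationary ergodic process with finite variance and finite entropy rate. This includes low-rank VAR, ARCH, GARCH, bilinear, Volterra and switching models. We compute the limit of the minimax prediction risk from $n$ observations when $M/n\to c$. The best forecaster performs like an oracle who knows the subspace but faces a noisy version of the hidden process, and the noise level solves a finite-dimensional variational problem. This gives the exact value of $c$ beyond which nothing can be predicted. One forecaster attains the limit without knowing the rank or the dynamics. A second formula covers an arbitrary unknown noise covariance. For a hidden ARCH factor with finite kurtosis, predictability appears with a jump at a finite threshold. With a tail index below four, the threshold is infinite.
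\end{abstract}

\section{Introduction}

Panels of sales, asset returns or economic indicators often contain about as many series as dates. Predicting them requires a reduction of the dimension, and a common one is to assume that only a few linear combinations of the series carry the dynamics. \cite{ABDG} studied this idea for the vector auto-regressive (VAR) model
\begin{equation}\label{AR1}
X_t=AX_{t-1}+\xi_t,\qquad X_t\in\R^M,\quad {\rm rank}(A)\le r.
\end{equation}
They bounded the excess prediction risk of a rank-adaptive estimator by $\sqrt{rM^2/n}$, up to logarithms. They concluded with a call for a theory of low-rank models beyond \eqref{AR1}, naming ARCH, Volterra, bilinear and switching processes among others.

Most later work concerns one model at a time. For \eqref{AR1}, squared errors of order $rM/n$ go back to \cite{NW11}; see also \cite{BLM19}, and \cite{ZJP25} for rank adaptation. Volatility models have been studied under sparsity (\cite{CLZ25}) and with approximate factor structures (\cite{BD26}). When $M$ is proportional to $n$, random matrix theory tells us when a given statistic, such as a sample autocovariance matrix, reveals the factors (\cite{LWY17,TL21}). These results do not say how well the best forecaster can do, or when all forecasters fail.

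In this paper we answer both questions for all the models named above at once. We observe
\begin{equation}\label{model}
X_t=UZ_t+(I-UU^T)W_t ,
\end{equation}
where $U$ is an unknown $M\times k$ matrix with orthonormal columns, $W$ is Gaussian white noise, and $Z$ is a stationary ergodic process in $\R^k$. For a $k\times k$ matrix $0\preceq Q\preceq I$, mix $Z$ with an independent Gaussian white noise $\zeta$:
\begin{equation}\label{Y}
Y^Q_t=Q^{1/2}Z_t+(I-Q)^{1/2}\zeta_t .
\end{equation}
Let $D(Q)$ be the relative entropy rate of $Y^Q$ with respect to white noise. We prove that when $M/n\to c$, for all but countably many $c$, the minimax Kullback--Leibler prediction risk tends to
$$
D(I)-D(Q_c),\qquad\text{where } Q_c \text{ maximizes }\ D(Q)+\frac c2\big(\tr Q+\log\det(I-Q)\big).
$$
The same process $Y^{Q_c}$ gives the limit for the quadratic loss. No mixing rate, Markov property or smoothness is required of $Z$.

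With i.i.d.\ $Z_t$, \eqref{model} is the model of non-Gaussian component analysis (\cite{BKSSM06}). In that case, for $k=1$, the optimal overlap with $U$ was predicted with the non-rigorous replica method by \cite{RV96}, and discontinuous transitions were studied by \cite{BG98}. Rigorous formulas of this type are known for spiked matrices (\cite{Mio17,Mou20,CMX22}), for linear and generalized linear regression (\cite{RP19,BKMMZ19}; see \cite{AMBKMZ18} for several indices), and for regression on auto-regressive covariates (\cite{TLB25}). We are not aware of such a result for a hidden process with general dynamics, or for its prediction.

From this literature we borrow the Gaussian side channel, the concentration of the overlap (\cite{Bar21}), the addition of observations one at a time (\cite{RP19}), and the use of a Hamilton--Jacobi equation (\cite{Mou20}). Two difficulties remain. First, our Hamiltonian is $D$, which need not be convex, and we lack the joint convexity used by \cite{CMX22}. We average along an increasing path of matrices, on which $D$ still satisfies Jensen's inequality. Second, an ergodic process need not be close to one with independent blocks. We use the fact that the likelihood of independent blocks does not depend on their order.

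Section~\ref{s2} describes the model. Section~\ref{s3} states the results, and Section~\ref{s4} applies them to VAR and ARCH processes. Section~\ref{s5} lists open questions. All the proofs are in Section~\ref{s6}.

\subsection*{Notations}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean (Frobenius) norm and inner product, and $\preceq$ for the semidefinite order. Monotonicity of matrices always refers to this order. We put
$$\V=\{U\in\R^{M\times k}:U^TU=I\},\qquad \cQ=\{Q\in\R^{k\times k}:Q=Q^T,\ 0\preceq Q\preceq I\},$$
and $X_{1:n}=(X_1,\dots,X_n)$, seen as a matrix with $n$ columns. The standard Gaussian law in any dimension, and its density, are denoted by $\gamma$. We write $\cL(S)$ for the law of $S$, $\KL$ for the Kullback--Leibler divergence, and $\TV\in[0,1]$ for the total variation distance. We set
$$H(S)=\KL(\cL(S)\|\gamma),\qquad H(S|\cF)=\E\KL(\cL(S|\cF)\|\gamma).$$
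Recall that $H(S,S')=H(S)+H(S'|S)$, that $H(S|\cF)$ increases with $\cF$, and that $H(S)\ge\E g(S)$ whenever $\int e^gd\gamma\le1$. Constants $C$ do not depend on $M$ or $n$.

\section{Stationary process with low-rank dynamics}\label{s2}

In \eqref{model}, the $W_t$ are i.i.d.\ $\cN(0,I_M)$ and independent of $(Z_t)_{t\in\mathbb Z}$. The dimension $k$ and the law of $Z$ are fixed, and $U\in\V$ is unknown. For $Q\in\cQ$ and stationary $Z$, define
$$
D_L(Q)=H(Y^Q_{1:L}),\qquad D(Q)=\lim_{L\to\infty}\frac{D_L(Q)}L .
$$
The increments $D_{L+1}(Q)-D_L(Q)$ increase to $D(Q)=H(Y_1^Q|Y_t^Q,t\le0)$. Thus $D(Q)$ is the gain in logarithmic score of the ideal forecast of $Y^Q$ over the white noise forecast.

\begin{ass}\label{A1}
The process $Z$ is stationary and ergodic, and $D(I)<\infty$.
\end{ass}

The last condition means that $Z$ has finite variance and finite differential entropy rate. It implies that $D$ is continuous on $\cQ$ (Lemma~\ref{approx}).

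The main examples have the form
$$
X_t=U\mu_t+\big(I+U(\Sigma_t-I)U^T\big)^{1/2}\xi_t,\qquad \xi_t\ \text{i.i.d. }\cN(0,I_M).
$$
Here $\mu_t\in\R^k$ and the $k\times k$ matrix $\Sigma_t\succ0$ may depend on the past of $U^TX$, on the past of $U^T\xi$, and on an independent regime process. Then \eqref{model} holds with $Z_t=\mu_t+\Sigma_t^{1/2}U^T\xi_t$, and
$$D(I)\le\tfrac12\E\big[\|\mu_t\|^2+\tr \Sigma_t-k-\log\det \Sigma_t\big].$$
So Assumption~\ref{A1} holds for any causal, stationary and ergodic solution with finite variance and $\E\log\det \Sigma_t>-\infty$. A stable VAR \eqref{AR1} with standard Gaussian noise is obtained with $k\le2r$, by letting $U$ span the row and column spaces of $A$. Other choices of $\mu_t$ and $\Sigma_t$ give ARCH, GARCH, bilinear, Volterra and switching models.

\begin{ass}\label{A2}
We have $n\to\infty$ and $M/n\to c\in(0,\infty)$.
\end{ass}

\section{Minimax prediction and adaptation}\label{s3}

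An ARCH process has zero conditional mean, so we first score the whole predictive distribution.

\begin{dfn}
A forecaster is a density $\hat p(\cdot|X_{1:n})$ on $\R^M$. Its risk and the minimax risk are
$$
R_n(\hat p,U)=\E_U\KL\big(\cL_U(X_{n+1}|X_t,t\le n)\,\big\|\,\hat p(\cdot|X_{1:n})\big),\qquad R_n^*=\inf_{\hat p}\sup_{U\in\V}R_n(\hat p,U).
$$
\end{dfn}

The forecasters in this infimum may use the law of $Z$. The trivial forecaster $\gamma$ has risk $D(I)$. Put
$$J(Q)=-\tfrac12\big(\tr Q+\log\det(I-Q)\big)\in[0,\infty].$$
We say that $c$ is \emph{regular} if $D-cJ$ has a unique maximizer on $\cQ$.

\begin{thm}\label{T1}
Let Assumptions~\ref{A1} and~\ref{A2} hold. The function $D-cJ$ has a largest maximizer $Q_c$, and all but countably many $c$ are regular. If $c$ is regular, then
$$R_n^*\longrightarrow D(I)-D(Q_c).$$
\end{thm}

\begin{cor}\label{C1}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and put $c^*=\sup_{Q\ne0}D(Q)/J(Q)$. If $c>c^*$, then $R_n^*\to D(I)$, so the trivial forecaster is asymptotically minimax. If $c<c^*$, then $\limsup R_n^*<D(I)$.
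\end{cor}

In practice the rank and the dynamics are unknown. This has no cost in the limit.

\begin{thm}\label{T2}
There are forecasters $\hat p$, depending only on $M$ and $n$, with the following property. For every $k$, every $Z$ satisfying Assumption~\ref{A1} and every regular $c$, under Assumption~\ref{A2},
$$\sup_{U\in\V}R_n(\hat p,U)\longrightarrow D(I)-D(Q_c).$$
\end{thm}

We now turn to other losses. Let $\pi$ be the law of $X_{n+1}$ given $X_{1:n}$ when $U$ is uniform on $\V$. For a law $\lambda$ on $\R^k$, let $\Pi(U,\lambda)$ be the law of $US+(I-UU^T)W_1$, where $S\sim\lambda$ is independent of $W_1$. Take $\tilde U$ uniform on $\V$ and independent of $Y=Y^{Q_c}$, and put
$$\tilde\pi=\Pi\big(\tilde U,\cL(Y_1|Y_t,t\le0)\big).$$
This is the forecast of an oracle who knows the subspace in model \eqref{model}, with $Z$ replaced by $Y$.

\begin{thm}\label{T3}
Let Assumptions~\ref{A1} and~\ref{A2} hold with $c$ regular. The random measures $\pi$ and $\tilde\pi$ can be coupled so that $\E\TV(\pi,\tilde\pi)\to0$.
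\end{thm}

Hence the Bayes risk and the risk of this oracle differ by $o(1)$, uniformly over prediction losses with values in $[0,1]$. The quadratic loss is also covered.

\begin{cor}\label{C2}
Under the same assumptions, with the infimum taken over all $\hat x=\hat x(X_{1:n})$,
$$
\inf_{\hat x}\sup_{U\in\V}\E_U\big\|\hat x-\E_U[X_{n+1}|X_t,t\le n]\big\|^2\longrightarrow
\E\big\|\E[Z_1|Z_t,t\le0]\big\|^2-\E\big\|\E[Y_1|Y_t,t\le0]\big\|^2 .
$$
\end{cor}

Finally, suppose that we observe $X'_t=\Lambda X_t$ for an unknown invertible matrix $\Lambda$. This includes \eqref{AR1} with an arbitrary nonsingular Gaussian noise. By changing $\Lambda$ we may assume that $\E Z_0Z_0^T=I$. Learning the covariance now has its own cost, so we measure what the dynamics adds, in two ways.

\begin{dfn}
Let $\beta_n$ be the infimum of the levels of the randomized tests, based on $X'_{1:n}$, of the hypothesis ``i.i.d.\ centered Gaussian with some nonsingular covariance'' that have power at least $1/2$ for every $\Lambda$ and $U$.

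A forecaster is equivariant if $|\det B|\,\hat p(Bx|BX'_{1:t})=\hat p(x|X'_{1:t})$ for all invertible $B$. The best equivariant forecaster of white noise is $\hat p^0_t(x)\propto(1+x^T(X'_{1:t}X_{1:t}'^T)^{-1}x)^{-(t+1)/2}$. Let $\Gamma_n$ be the supremum, over equivariant forecasters $\hat p_t$, of the cumulative gain $\sum_{t=M}^{n-1}\E\log(\hat p_t/\hat p_t^0)(X'_{t+1})$.
\end{dfn}

\begin{thm}\label{T4}
Let Assumptions~\ref{A1} and~\ref{A2} hold with $c<1$ and $\E Z_0Z_0^T=I$. Then $\Gamma_n/n$ and $-(\log\beta_n)/n$ both converge to
$$
E(c)=\max_{P\in\cQ}\Big\{D(P)+\frac c2\log\det(I-P)+\frac{1-c}2\log\det\Big(I+\frac c{1-c}P\Big)\Big\}.
$$
\end{thm}

The proof identifies a least favorable covariance. It is the identity, except on the hidden subspace, where the variance is $1-c$.

\section{Application to VAR and ARCH models}\label{s4}

Let $Z$ be centered Gaussian with spectral density $(I+\Delta(\omega))/2\pi$. The Kolmogorov--Szeg\H{o} formula gives
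$$
D(Q)=\frac1{4\pi}\int_{-\pi}^{\pi}\big[\tr(Q\Delta(\omega))-\log\det(I+Q\Delta(\omega))\big]d\omega .
$$
For \eqref{AR1}, the process $Y^Q$ is a linear state-space model, so a Kalman filter computes the limit in Corollary~\ref{C2}. As a check, take $k=1$ and $\Delta\equiv\theta>0$. Then $Q_c=(\theta^2-c)_+/(\theta^2+c\theta)$, which is the squared overlap of the first principal component found by \cite{Pau07}.

Now take $k=1$ and $Z_t=\sigma_t\varepsilon_t$. The $\varepsilon_t$ are i.i.d.\ $\cN(0,1)$, and $\sigma_t>0$ is a fixed non-constant function of $(\varepsilon_{t-1},\varepsilon_{t-2},\dots)$ with $\E\sigma_t^2=1$ and $\E\log\sigma_t>-\infty$. The series $X$ then has exactly the autocovariances of white noise.

\begin{prop}\label{ARCH}
\begin{enumerate}
\item If $\E Z_0^4<\infty$, then $0<c^*<\infty$ and $\liminf_{c\uparrow c^*}D(Q_c)>0$. Thus the limiting risk jumps at $c^*$.
\item If $\E|Z_0|^p=\infty$ for some $p<4$, then $c^*=\infty$.
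\end{enumerate}
\end{prop}

For the ARCH(1) factor $\sigma_t^2=1-\theta+\theta Z_{t-1}^2$, with $0<\theta<1$, the first case is $3\theta^2<1$ and the second is $3\theta^2>1$. In the second case the trivial forecaster can be beaten for every limiting ratio $M/n$, however large.

\section{Conclusion}\label{s5}

We reduced the prediction of a high-dimensional series with low-rank dynamics to the prediction of a low-dimensional series observed in noise. Several questions remain.
\begin{itemize}
\item Our forecasters integrate over $\V$, and we do not claim that they run in polynomial time. For light-tailed ARCH factors we expect a computational obstruction, as in independent component analysis (\cite{AY23}).
\item The rank is fixed, and we give no speed of convergence.
\item The noise outside the hidden subspace is white and Gaussian. This leaves out the integer-valued, diagonal ARCH and diagonal plus low-rank models also proposed by \cite{ABDG}.
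\end{itemize}

\section{Proofs}\label{s6}

\subsection{Preliminaries}

From now on $U$ is uniform on $\V$ and independent of $(Z,W)$. For a $k\times k$ matrix $h\succeq0$, we add the side observation
$$\Xi_h=\sqrt M\,Uh^{1/2}+\Xi_0 ,$$
where $\Xi_0$ is an independent standard Gaussian $M\times k$ matrix. Let $\ell_n$ be the density of $Z_{1:n}$ with respect to $\gamma$. The log-density of $(X_{1:n},\Xi_h)$ with respect to $\gamma$ is
$$
f_n(h)=\log\int_\V\ell_n(V^TX_{1:n})\exp\Big(\sqrt M\langle Vh^{1/2},\Xi_h\rangle-\frac M2\tr h\Big)dV .
$$
Put
$$\cF_{n,h}=\sigma(X_{1:n},\Xi_h),\quad m=\E[U|\cF_{n,h}],\quad q_n(h)=\E[m^Tm]\in\cQ,\quad F_n(h)=\E f_n(h).$$
The matrix I-MMSE identity (see \cite{RPD18}) states that the gradient in $h$ of the mutual information between $U$ and $\Xi_h$, given $X_{1:n}$, is $\frac M2\E[(U-m)^T(U-m)]$. Equivalently,
\begin{equation}\label{immse}
\nabla F_n(h)=\tfrac M2\,q_n(h).
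\end{equation}
If $h\preceq h'$, then $\Xi_h$ can be generated from $\Xi_{h'}$ and independent noise. Hence $q_n(h)$ is nondecreasing in $h$, as well as in $n$. For the same reason,
\begin{equation}\label{incr}
F_{n+1}(h)-F_n(h)=H(X_{n+1}|\cF_{n,h})
\end{equation}
is nondecreasing in $h$. By stationarity it is also nondecreasing in $n$.

\begin{lem}\label{init}
Let $\psi(h)=\frac12(\tr h-\log\det(I+h))=\max_{Q\in\cQ}\{\frac12\langle h,Q\rangle-J(Q)\}$. Then $F_0(h)\ge M\psi(h)$, and $F_0(h)\le M\psi(h)+C\sqrt M$ for bounded $h$.
\end{lem}

\begin{proof}
The maximum is attained at $Q=h(I+h)^{-1}$. Write a standard Gaussian $M\times k$ matrix as $U_0=U(U_0^TU_0)^{1/2}$, and let $\Xi'=U_0h^{1/2}+\Xi_0$. Then $H(\Xi')=M\psi(h)$. The log-density of $\Xi'$ is affine in $\Xi'^T\Xi'$, and $\E\,\Xi_h^T\Xi_h=\E\,\Xi'^T\Xi'$. Using this log-density as a test function gives the lower bound.

Conversely, $f_0(h)$ is a $\sqrt{M\tr h}$-Lipschitz function of $\Xi_h$, and $\E\|\Xi'-\Xi_h\|\le C$. Using this function to test $\Xi'$ gives $H(\Xi')\ge F_0(h)-C\sqrt M$.
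\end{proof}

Let $\mathcal B$ consist of the basis vectors $e_i$ of $\R^k$ and the vectors $(e_i+e_j)/\sqrt2$, $i\ne j$.

\begin{lem}\label{overlap}
Let $\delta>0$ and $\omega=\tr(q_n(h+\delta I)-q_n(h))$. Assume that $\E|f_n(h')-F_n(h')|\le\rho M$ for $h'=h$ and for $h'=h+\delta vv^T$, $v\in\mathcal B$. Let $U'\in\V$ be conditionally independent of $U$ given $\cF_{n,h}$. Then
$$
\E\|m^Tm-q_n(h)\|+\E\|(U-m)^TU'\|\le C_k\big(\sqrt\omega+\rho/\delta+(M\delta)^{-1/4}\big).
$$
If $U'$ is drawn from the posterior, a bound of the same form holds for $\E\|U^TU'-q_n(h)\|$.
\end{lem}

\begin{proof}
We may assume $M\delta\ge1$. Fix $v\in\mathcal B$. Observe in addition $y_s=s\sqrt M\,Uv+B^0_s$ for $s\le\delta$, where $B^0$ is an independent Brownian motion. Up to time $s$, this is equivalent to replacing $h$ by $h+svv^T$. Let $w_s$ and $C_s$ be the posterior mean and covariance of $Uv$ at time $s$. The filtering equation and the likelihood formula for this channel (\cite{LS01}, Chapters 7 and 8) state that, for a Brownian motion $B$,
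$$
dw_s=\sqrt M\,C_s\,dB_s,\qquad
f'-f_n(h)=\sqrt M\int_0^\delta\langle w_s,dB_s\rangle+\frac M2\int_0^\delta\|w_s\|^2ds ,
$$
where $f'$ has the law of $f_n(h+\delta vv^T)$. Moreover $\|w_s\|\le1$, and
$$\E\|w_s-w_0\|^2=v^T\big(q_n(h+svv^T)-q_n(h)\big)v\le\omega .$$

The first equation gives $M\int_0^\delta\E\|C_s\|^2ds\le1$. So $\E\|C_s\|\le(M\delta)^{-1/2}$ for some $s\le\delta$. The law of total covariance yields $\E\|C_0\|\le(M\delta)^{-1/2}+\omega$. Each column $u'$ of $U'$ satisfies $\E\langle(U-m)v,u'\rangle^2\le\E\|C_0\|$. This bounds the second term of the statement.

By the second equation, $\delta^{-1}\int_0^\delta\|w_s\|^2ds$ is within $4\rho/\delta+2(M\delta)^{-1/2}$ of its mean in $L^1$. It is also within $2\sqrt\omega$ of $\|w_0\|^2=v^Tm^Tmv$ in $L^1$. Polarization bounds the first term.

For the last claim, write $U^TU'-m^Tm=(U-m)^TU'+\E[U^T(U'-m)|\cF_{n,h},U']$ and use the symmetry between $U$ and $U'$.
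\end{proof}

\subsection{Independent blocks}

Fix $L\ge1$. We call $\phi:\R^{k\times L}\to\R$ a \emph{potential} if it is the sum of a constant and a smooth compactly supported function, and $\nu=e^\phi\gamma$ is a probability measure. In this subsection the hidden process consists of i.i.d.\ blocks with law $\nu$, and the index $j$ in $f_j,F_j,q_j$ counts blocks. Let $d(Q)=H(Y^Q_{1:L})$ for one block.

The facts above still apply, and $0\le F_{j+1}-F_j\le\|\phi\|_\infty$. By rotation invariance, the law of $f_j(h)$ given $U$ does not depend on $U$. Given $U$, the blocks and $\Xi_h$ are independent, and changing one block changes $f_j(h)$ by at most $2\|\phi\|_\infty$. The Efron--Stein and Gaussian Poincar\'e inequalities give
\begin{equation}\label{var}
{\rm Var}\,f_j(h)\le2j\|\phi\|_\infty^2+M\tr h .
\end{equation}

The next inequality is a version, for the semidefinite order, of the Jensen inequality of \cite{Bru64}.

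\begin{lem}\label{jensen}
The function $d$ is $C^1$ on $\cQ$, and $0\preceq\nabla d(Q)\preceq\nabla d(Q')\preceq CI$ when $Q\preceq Q'$. For every nondecreasing path $(Q_s)_{0\le s\le1}$ in $\cQ$,
$$\int_0^1d(Q_s)\,ds\ge d\Big(\int_0^1Q_s\,ds\Big).$$
\end{lem}

\begin{proof}
Let $y,y'$ be independent standard Gaussian $k\times L$ matrices, and put $u_Q(x)=\E e^{\phi(x+(I-Q)^{1/2}y')}$. The density of $Y^Q_{1:L}$ with respect to $\gamma$ is $u_Q(Q^{1/2}\,\cdot)$. Thus $d(Q)=\E(u_Q\log u_Q)(Q^{1/2}y)$. As functions of $Q$, the law of $Q^{1/2}y$ solves a forward heat equation and $u_Q$ solves the backward one. Differentiating, the second derivatives of $u_Q$ cancel:
$$
\nabla d(Q)=\frac12\E\Big[\frac{\nabla u_Q\nabla u_Q^T}{u_Q}(Q^{1/2}y)\Big].
$$
This expression is bounded and continuous on $\cQ$.

Take independent centered Gaussian matrices $x_1,x_2,x_3$ with i.i.d.\ columns of covariances $Q$, $Q'-Q$ and $I-Q'$. Tilt their joint law by $e^{\phi(z)}$, where $z=x_1+x_2+x_3$. Under the tilted law, let $b=\E[\nabla\phi(z)|x_1]$ and $b'=\E[\nabla\phi(z)|x_1,x_2]$. Then $\nabla d(Q)=\frac12\E bb^T\preceq\frac12\E b'b'^T=\nabla d(Q')$.

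Finally, let $\bar Q=\int Q_sds$ and $Q_s^\theta=\bar Q+\theta(Q_s-\bar Q)$ for $0\le\theta\le1$. Then
$$
\frac{\partial}{\partial\theta}\int d(Q^\theta_s)\,ds=\frac12\iint\big\langle\nabla d(Q_s^\theta)-\nabla d(Q_{s'}^\theta),\,Q_s-Q_{s'}\big\rangle\,ds\,ds'\ge0,
$$
because the two differences are semidefinite with the same sign. Compare $\theta=1$ with $\theta=0$.
\end{proof}

For $0<\epsilon\le1$, let $\bar F_j(h)$ and $\bar q_j(h)$ be the averages of $F_j(h+sI)$ and $q_j(h+sI)$ over $s\in[0,\epsilon]$.

\begin{lem}\label{cavity}
Fix $\epsilon$. As $M\to\infty$, uniformly for bounded $h$ and bounded $j/M$,
$$\bar F_{j+1}(h)-\bar F_j(h)=\frac1\epsilon\int_0^\epsilon d\big(q_j(h+sI)\big)ds+o(1).$$
\end{lem}

\begin{proof}
Given $\cF_{j,h}$, the next block has density $p(x)=\E[e^{\phi(U^Tx)}|\cF_{j,h}]$ with respect to $\gamma$. By \eqref{incr}, $F_{j+1}(h)-F_j(h)=\E\int p\log p\,d\gamma$.

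Let $U_1,\dots,U_l$ be independent draws from the posterior. Then $\E\int p^l\,d\gamma=\E\,\Theta_l\big((U_i^TU_{i'})_{i,i'}\big)$. Here $\Theta_l$ is the expectation of $\prod_ie^{\phi(z_i)}$ when $(z_1,\dots,z_l)$ has i.i.d.\ centered Gaussian columns with the given covariance. This function does not depend on $M$. It is continuous on the compact set of covariances whose diagonal blocks equal $I$. If all the off-diagonal blocks equal $Q\in\cQ$, we can take $z_i=Q^{1/2}y+(I-Q)^{1/2}y_i$, so that $\Theta_l=\E u_Q(Q^{1/2}y)^l$.

Approximate $x\log x$ uniformly by polynomials on $[0,e^{\|\phi\|_\infty}]$. We obtain, for every $\eta>0$,
$$
\big|F_{j+1}(h)-F_j(h)-d(q_j(h))\big|\le\eta+C_\eta\,\E\|U_1^TU_2-q_j(h)\| .
$$
Apply this and Lemma~\ref{overlap} at $h+sI$, and average over $s\in[0,\epsilon]$. By \eqref{var}, $\rho=O(M^{-1/2})$. The average of $\omega$ is at most $k\delta/\epsilon$, since $s\mapsto\tr q_j(h+sI)$ takes values in $[0,k]$. Let $M\to\infty$, then $\delta\to0$, then $\eta\to0$.
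\end{proof}

Lemma~\ref{cavity} and \eqref{immse} form an approximate Hamilton--Jacobi equation. We show directly that the limit is given by the Hopf formula (\cite{BE84}).

\begin{prop}\label{block}
Let $\Psi_{a,h}(Q)=a\,d(Q)+\frac12\langle h,Q\rangle-J(Q)$ and $\Phi^\phi(a,h)=\max_{\cQ}\Psi_{a,h}$. If $N/M\to a_0<\infty$, then $f_N(h)/M\to\Phi^\phi(a_0,h)$ in $L^1$ for every $h\succeq0$.
\end{prop}

\begin{proof}
By \eqref{var}, it is enough to study $F_N(h)$.

\emph{Lower bound.} Fix $\epsilon$ and $Q\in\cQ$ with $Q\prec I$. For $j\le N$, put
$$b_j=\min_{h\succeq0}\big\{\bar F_j(h)-\tfrac M2\langle h,Q\rangle\big\}.$$
We have $\bar F_j(h)\ge M\psi(h)$ and $\bar F_j(0)\le CM$. So the minimum is attained at some $h_j$ in a fixed compact set, and $b_0\ge-MJ(Q)$. The first-order condition and \eqref{immse} give $\bar q_j(h_j)\succeq Q$.

The matrix $\bar q_j(h)-\bar q_{j-1}(h)$ is positive semidefinite. By \eqref{immse}, its trace is
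$$\frac2{M\epsilon}\big[(F_j-F_{j-1})(h+\epsilon I)-(F_j-F_{j-1})(h)\big]\le\frac{C}{M\epsilon}.$$
The path $s\mapsto q_{j-1}(h_j+sI)$ is nondecreasing. Lemmas~\ref{cavity} and~\ref{jensen} therefore give, uniformly in $j$,
$$
b_j-b_{j-1}\ge\bar F_j(h_j)-\bar F_{j-1}(h_j)\ge d\big(\bar q_{j-1}(h_j)\big)-o(1)\ge d(Q)-o(1).
$$
Summing over $j$,
$$F_N(h)+\tfrac12Mk\epsilon\ge\bar F_N(h)\ge N\,d(Q)+\tfrac M2\langle h,Q\rangle-MJ(Q)-o(M).$$
Divide by $M$, let $M\to\infty$ and $\epsilon\to0$, and optimize over $Q$.

\emph{Upper bound.} Let $dQ$ be the uniform probability measure on $\cQ$. For $\beta\ge1$, put
$$\Phi_\beta(a,h)=\beta^{-1}\log\int_\cQ e^{\beta\Psi_{a,h}(Q)}dQ .$$
These functions increase to $\Phi^\phi$ as $\beta\to\infty$, locally uniformly by Dini's theorem. Write $[\,\cdot\,]$ for the mean under the density proportional to $e^{\beta\Psi_{a,h}}$. Then $\partial_a\Phi_\beta=[d]$ and $\nabla_h\Phi_\beta=\frac12[Q]$, and the second derivatives of $\Phi_\beta$ are bounded by $C\beta$. We have $[\Psi_{a,h}]\ge\Phi_\beta$ and $\Psi_{a,h}([Q])\le\Phi^\phi$. Since $J$ is convex, it follows that
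\begin{equation}\label{super}
a\big(d([Q])-[d]\big)\le\Phi^\phi(a,h)-\Phi_\beta(a,h).
\end{equation}

Fix $0<\eta<1$ and put
$$e_j=\max_{h\succeq0}\big\{F_j(h)/M-\Phi_\beta(j/M,h)-\eta\tr h\big\}.$$
We have $F_j(h)/M\le C+\frac12\tr h$. Restricting the integral to $(1-\eta)I\preceq Q\preceq(1-\eta/2)I$ gives $\Phi_\beta\ge\Phi_1\ge\frac{1-\eta}2\tr h-C_\eta$. So the maximum is attained at some $h_j$ in a compact set $\mathcal C_\eta$ that does not depend on $\beta$ or $M$. Let $\kappa$ be the maximum of $\Phi^\phi-\Phi_\beta$ on $[0,a_0+1]\times\mathcal C_\eta$. Lemma~\ref{init} gives $e_0\le\kappa+o(1)$.

Evaluate $[\,\cdot\,]$ at $(j/M,h_j)$. For a unit vector $v$, let $B=\epsilon I+\sqrt\epsilon\,vv^T$. By \eqref{immse}, monotonicity and the optimality of $h_j$,
$$
\frac{\sqrt\epsilon}2\,v^Tq_j(h_j+\epsilon I)v\le\frac{F_j(h_j+B)-F_j(h_j)}M\le\frac12\big\langle[Q]+2\eta I,B\big\rangle+C\beta\epsilon .
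$$
Hence $q_j(h_j+\epsilon I)\preceq[Q]+(2\eta+C\beta\sqrt\epsilon)I$. The increments \eqref{incr} are nondecreasing in $h$, and $0\preceq\nabla d\preceq CI$. So Lemma~\ref{cavity} yields
$$
(F_j-F_{j-1})(h_j)\le d\big(q_j(h_j+\epsilon I)\big)+o(1)\le d([Q])+C(\eta+\beta\sqrt\epsilon)+o(1).
$$
On the other hand, $M\big(\Phi_\beta(j/M,h_j)-\Phi_\beta((j-1)/M,h_j)\big)\ge[d]-C\beta/M$. Use $h_j$ as a candidate in the definition of $e_{j-1}$, and apply \eqref{super}:
$$
M(e_j-e_{j-1})\le\min\{C,\kappa M/j\}+C(\eta+\beta\sqrt\epsilon)+o(1).
$$
Sum over $j\le N$, and use $F_N(h)/M\le\Phi^\phi(N/M,h)+\eta\tr h+e_N$. Let $M\to\infty$, $\epsilon\to0$, $\beta\to\infty$ (so that $\kappa\to0$) and $\eta\to0$, in this order.
\end{proof}

\subsection{Ergodic processes}

We return to Assumption~\ref{A1}, and write $P_L=\cL(Z_{1:L})$.

\begin{lem}\label{approx}
For every $\eta>0$, there are $L$ and a potential $\phi$ such that
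$$
{\rm(a)}\ \int\phi\,dP_L\ge L(D(I)-\eta),\qquad
{\rm(b)}\ \|\phi\|_\infty\TV(P_L,\nu)\le\eta,\qquad
{\rm(c)}\ \sup_{\cQ}|D-d/L|\le4\eta .
$$
In particular, $D$ is continuous.
\end{lem}

\begin{proof}
The difference $D_{NL}(Q)-ND_L(Q)$ is the divergence between the law of $N$ consecutive blocks and the product of its marginals. By data processing it is largest at $Q=I$. Hence
$$0\le D(Q)-D_L(Q)/L\le D(I)-D_L(I)/L .$$
Choose $L$ so that the right-hand side is at most $\eta/2$.

Let $\lambda=\log\ell_L\in L^1(P_L)$, and let $\lambda_R$ be its truncation to $[-R,R]$. As $R\to\infty$,
$$\int|e^{\lambda_R}-e^\lambda|\,d\gamma\le P_L(\lambda>R)+e^{-R}=o(1/R),\qquad\int\lambda_R\,dP_L\to D_L(I).$$
Approximate $\lambda_R$ almost everywhere by smooth compactly supported functions bounded by $R$, and normalize. For large $R$ this gives (a) and (b).

Let $P_L^Q$ and $\nu^Q=e^{\phi_Q}\gamma$ be the images of $P_L$ and $\nu$ under \eqref{Y}. Then $|\phi_Q|\le\|\phi\|_\infty$, and
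$$D_L(Q)-d(Q)=\KL(P^Q_L\|\nu^Q)+\int\phi_Q\,d(P_L^Q-\nu^Q).$$
The first term is at most $\KL(P_L\|\nu)\le L\eta$, by (a). The second is at most $2\eta$ in absolute value, by (b). This proves (c).
\end{proof}

\begin{prop}\label{free}
If $n/M\to\alpha\in(0,\infty)$ and $h\succeq0$, then $f_n(h)/M$ converges in $L^1$ to
$$\Phi(\alpha,h)=\max_{Q\in\cQ}\big\{\alpha D(Q)+\tfrac12\langle h,Q\rangle-J(Q)\big\}.$$
\end{prop}

\begin{proof}
Take $\eta,L,\phi$ as in Lemma~\ref{approx}. Put $N'=\lfloor(n-L)/L^2\rfloor$ and $N=LN'$. Consider the $N$ disjoint windows of length $L$ that start at the times
$$1+j(N'L+1)+iL,\qquad0\le j<L,\quad0\le i<N' .$$
Denote their contents by $Z^{(b)},W^{(b)},X^{(b)}$, for $b\le N$.

The empirical law of the $Z^{(b)}$ converges weakly to $P_L$, in probability. Indeed, let $\vartheta$ be the shift, and let $\chi$ be a bounded function of $Z_{1:L}$. Let $\bar\chi$ be its conditional expectation given the $\vartheta^L$-invariant events. For fixed $j$, the average of $\chi$ over the windows converges in $L^1$ to $\bar\chi\circ\vartheta^j$. The mean of these limits over $j$ is $\vartheta$-invariant, so it equals $\E\chi$.

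Let $g$ be the log-density of the block model, evaluated at $(X^{(1)},\dots,X^{(N)},\Xi_h)$. Then $e^g$ is the density of $(X_{1:n},\Xi_h)$ when the hidden process has i.i.d.\ windows of law $\nu$ and is white noise elsewhere. By data processing and (a),
$$0\le\E[f_n(h)-g]\le D_n(I)-N\int\phi\,dP_L\le\eta n+C.$$
Also $\E(g-f_n(h))_+\le\E e^{g-f_n(h)}\le1$. Therefore
\begin{equation}\label{fg}
\E|f_n(h)-g|\le\eta n+C .
\end{equation}

Let $\tilde Z^{(b)}$ be i.i.d.\ with law $\nu$, independent of everything else. Consider the bounded cost
$$\varrho(z,z')=\min\{2\|\phi\|_\infty,{\rm Lip}(\phi)\|z-z'\|\},$$
and a permutation $\tau$ minimizing $N^{-1}\sum_b\varrho(Z^{(b)},\tilde Z^{(\tau b)})$. This minimum is the transport cost between two empirical laws. It converges in $L^1$ to the transport cost between $P_L$ and $\nu$, which is at most $2\eta$ by (b).

Let $\tilde g$ be obtained from $g$ by replacing each $X^{(b)}$ with $U\tilde Z^{(\tau b)}+(I-UU^T)W^{(b)}$. Since $V^TU$ is a contraction for every $V\in\V$,
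$$|g-\tilde g|\le\sum_b\varrho(Z^{(b)},\tilde Z^{(\tau b)}).$$
The function $g$ is symmetric in the blocks, and $(\tilde Z,\tau)$ is independent of $(U,W,\Xi_0)$. So $\tilde g$ has exactly the law considered in Proposition~\ref{block}, and $\tilde g/M\to\Phi^\phi(\alpha/L,h)$ in $L^1$. With \eqref{fg} and (c), we get $\limsup\E|f_n(h)/M-\Phi(\alpha,h)|\le7\alpha\eta$.
\end{proof}

\subsection{Proof of the theorems of Section~\ref{s3}}

Put $\alpha=1/c$, so that the maximizers in $\Phi(\alpha,0)$ are those of $D-cJ$.

\begin{proof}[Proof of Theorem~\ref{T1} and Corollary~\ref{C1}]
Let $Q_c$ be a maximizer with the largest trace, and let $Q$ be any maximizer. For $s>0$, let $q^s$ be a limit point of $q_n(sI)$. By \eqref{immse}, monotonicity and Proposition~\ref{free}, for every unit vector $v$,
\begin{align*}
\tfrac s2\,v^Tq^sv&\ge\Phi(\alpha,svv^T)-\Phi(\alpha,0)\ge\tfrac s2\,v^TQv,\\
\tfrac s2\tr q^s&\le\Phi(\alpha,2sI)-\Phi(\alpha,sI)=\tfrac s2\tr Q_c+o(s).
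\end{align*}
The last equality is the envelope theorem. So $q^s$ dominates every maximizer, and $\tr q^s\le\tr Q_c+o(1)$ as $s\to0$. Hence $Q_c$ is the largest maximizer, and
\begin{equation}\label{qlim}
\lim_{s\downarrow0}\limsup_{n\to\infty}\|q_n(sI)-Q_c\|=0 .
\end{equation}

The function $\Phi(\cdot,0)$ is convex. Its left and right derivatives are the smallest and largest values of $D$ on the maximizers. Outside a countable set they coincide, and then all maximizers have the same value of $J$. As $J$ is strictly increasing on $\{Q\prec I\}$, they all equal $Q_c$. Conversely, if $c$ is regular then $\partial_\alpha\Phi(\alpha,0)=D(Q_c)$.

The risk of a forecaster is $D(I)$ minus its \emph{gain} $\E_U\log(\hat p/\gamma)(X_{n+1})$. The Bayes forecaster $\pi$ maximizes the average gain. By rotation invariance its gain does not depend on $U$, so it is minimax. Thus
$$R_n^*=D(I)-G_n,\qquad G_n=F_{n+1}(0)-F_n(0).$$
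For fixed $M$, $G_n$ is nondecreasing in $n$. With $w=\lfloor\delta n\rfloor$ and $0<\delta<1$,
\begin{equation}\label{sandwich}
\frac{F_n(0)-F_{n-w}(0)}w\le G_n\le\frac{F_{n+w}(0)-F_n(0)}w .
\end{equation}
By Proposition~\ref{free}, the limit points of $G_n$ lie between the one-sided derivatives of $\Phi(\cdot,0)$ at $\alpha$. This proves the theorem.

If $c>c^*$, the only maximizer is $0$. If $c<c^*$, then $G_n\ge F_n(0)/n\to\max(D-cJ)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
For each $(k,L)$, choose a countable set of potentials that is dense for the supremum norm, and enumerate their union. Let $w=\lceil\sqrt n\rceil$. An \emph{expert} is a pair $e=(\phi,i)$, where $0\le i\le n-w$ and $\phi$ is one of the first $n$ potentials, with $k\le M$. Its forecast $p_e$ uses the last $i$ observations. It is the density of observation $i+1$ given the first $i$, in the block model with potential $\phi$ and uniform $U$. By stationarity and invariance, its gain $G(e)$ depends neither on the date nor on $U$.

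We aggregate the experts by a progressive mixture (\cite{YB99}):
$$
\hat p=\frac1w\sum_{s=0}^{w-1}\hat p_s,\qquad
\hat p_s(x)\propto\sum_ep_e(x|X_{1:n})\prod_{t=n-s+1}^np_e(X_t|X_{1:t-1}).
$$
By stationarity, the gains of the $\hat p_s$ telescope. Their sum is the expected logarithm of the average, over $e$, of a product of $w$ consecutive ratios $p_e/\gamma$. There are at most $n^2$ experts. By concavity of the logarithm, the gain of $\hat p$ is at least $\max_eG(e)-2(\log n)/w$, for every $U$.

Fix a small $\eta>0$ and a potential $\phi$ of the list that satisfies Lemma~\ref{approx}(a). The terms $G_i-G(\phi,i)$ are nonnegative. Their sum over $i<n$ is the divergence between the laws of $X_{1:n}$ in the true model and in the block model, both with uniform $U$. By data processing it is at most $\eta(n+L)$. So for large $n$, some $i$ between $(1-2\sqrt\eta)n$ and $(1-\sqrt\eta)n$ satisfies $G(\phi,i)\ge G_i-2\sqrt\eta$. By \eqref{sandwich}, $\liminf G_i$ is at least the left derivative of $\Phi(\cdot,0)$ at $(1-2\sqrt\eta)\alpha$. This derivative tends to $D(Q_c)$ as $\eta\to0$. Theorem~\ref{T1} gives the matching lower bound on the risk.
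\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Write $Q=Q_c$, and note that $Q\prec I$. Fix $L$ and let $\epsilon_L=D(Q)-H(Y_{L+1}|Y_{1:L})$, which tends to $0$ as $L\to\infty$.

Apply Lemma~\ref{overlap} to the first $n-L$ observations, with $h=sI$ and $\delta=s$. Write $m=\hat U(m^Tm)^{1/2}$ with $\hat U\in\V$, completed uniformly at random if $m$ is not of full rank. For fixed $s$, Proposition~\ref{free} gives $\rho\to0$. By \eqref{qlim}, $\limsup_n\omega\to0$ as $s\to0$. Hence, if $s=s_n\to0$ slowly enough,
$$m^Tm\to Q\qquad\text{and}\qquad B:=\hat U^TU\to Q^{1/2}\qquad\text{in probability.}$$

Put $T_i=\hat U^TX_{n-L+i}$ for $1\le i\le L+1$. Given $(U,\hat U,Z)$, these vectors are independent with laws $\cN(BZ_{n-L+i},I-BB^T)$. Since $Q\prec I$, $\cL(T_{1:L+1})\to\cL(Y_{1:L+1})$ in total variation. Rotating all the observations rotates $\hat U$ and leaves $T$ unchanged. Thus $\hat U$ is uniform on $\V$ and independent of $T$.

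Let $\pi'=\cL(X_{n+1}|\cF_{n,sI})$, let $G_n'=H(X_{n+1}|\cF_{n,sI})$, and let $\pi''=\Pi(\hat U,\cL(T_{L+1}|T_{1:L}))$. Expanding the divergences,
$$
\E\KL(\pi'\|\pi)=G'_n-G_n,\qquad\E\KL(\pi'\|\pi'')=G_n'-H(T_{L+1}|T_{1:L}).
$$
By \eqref{immse}, $|F_j(sI)-F_j(0)|\le Mks/2=o(M)$ for every $j$. So the argument of \eqref{sandwich} gives $G_n'\to D(Q)$, and the first divergence tends to $0$. By joint lower semicontinuity of $\KL$, the limit superior of the second is at most $\epsilon_L$.

Couple $(\hat U,T_{1:L})$ with $(\tilde U,Y_{1-L:0})$ so that they agree with probability tending to one. Convergence in total variation of joint laws implies convergence in mean total variation of conditional laws. Hence
$$\E\TV\big(\pi'',\Pi(\tilde U,\cL(Y_1|Y_{1-L:0}))\big)\to0 .$$
The expected divergence of $\tilde\pi$ from this last measure is $\epsilon_L$. Pinsker's inequality gives $\limsup\E\TV(\pi,\tilde\pi)\le2\sqrt{\epsilon_L}$. Let $L\to\infty$ slowly.
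\end{proof}

\begin{proof}[Proof of Corollary~\ref{C2}]
Let $\mu$ and $\tilde\mu$ be the means of $\pi$ and $\tilde\pi$. The Bayes predictor $\mu$ has constant risk, so it is minimax. Its risk is $\E\|\E[Z_1|Z_t,t\le0]\|^2-\E\|\mu\|^2$. Put
$$S=\E[\|Z_{n+1}\|^2|X_{1:n}],\qquad\tilde S=\E[\|Y_1\|^2|Y_t,t\le0].$$
These variables are uniformly integrable, with $\|\mu\|^2\le S$ and $\|\tilde\mu\|^2\le\tilde S$. In any unit direction, the second moments of $\pi$ and $\tilde\pi$ are at most $1+S$ and $1+\tilde S$. By the Cauchy--Schwarz inequality,
$$\|\mu-\tilde\mu\|^2\le2\TV(\pi,\tilde\pi)(2+S+\tilde S).$$
The right-hand side tends to $0$ in $L^1$. Finally, $\|\tilde\mu\|=\|\E[Y_1|Y_t,t\le0]\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}]
Let $\cS_t\subset\R^t$ be the row space of $X'_{1:t}$. Its law does not depend on $\Lambda$ or $U$, and it is unchanged if $Z$ is rescaled. Let $K_t$ be its divergence from the uniform law, so that $K_M=0$. We write $\mathcal W_p(t)$ for the standard Wishart law of dimension $p$ with $t$ degrees of freedom.

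Write $X'_{1:t}=AB$, where the rows of $B$ form an orthonormal basis chosen as a function of $\cS_t$. Put $y=A^{-1}X'_{t+1}$. Then $(\cS_t,y)$ and $\cS_{t+1}$ determine each other, and an equivariant forecaster amounts to a density for $y$ given $\cS_t$. Under standard white noise, $A^TA\sim\mathcal W_M(t)$ is independent of $\cS_t$. So the conditional density of $y$ is proportional to $(1+\|y\|^2)^{-(t+1)/2}$, which corresponds to $\hat p_t^0$. By the chain rule, the best gain at time $t$ is $K_{t+1}-K_t$. Hence $\Gamma_n=K_n$.

\emph{Upper bounds.} In the rest of the proof, $X=X_{1:n}$ follows \eqref{model} with uniform $U$ and hidden process $\check Z=\sqrt{1-c}\,Z$. Its law is a mixture of the alternatives. The process \eqref{Y} associated with $\check Z$ and $Q$ is $(I-cQ)^{1/2}Y^P$, where $P=(1-c)Q(I-cQ)^{-1}$. Since $\E Y_0^P(Y_0^P)^T=I$, its relative entropy rate is
$$D(P)-\tfrac c2\tr Q-\tfrac12\log\det(I-cQ).$$
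The map $Q\mapsto P$ is a bijection of $\cQ$, with $I-Q=(I-P)(I-cQ)$ and $(I-cQ)^{-1}=I+\frac c{1-c}P$. Proposition~\ref{free} therefore gives $f_n(0)/n\to E(c)$ in $L^1$.

By data processing, $\limsup K_n/n\le E(c)$. A test with power at least $1/2$ against this mixture rejects under $\gamma$ with probability at least $e^{-n(E(c)+\eta)}(1/2-o(1))$, for every $\eta>0$. This bounds $-(\log\beta_n)/n$.

\emph{Lower bounds.} Given $\cS_n$, draw $X^*$ from the law $\gamma$ conditioned on having row space $\cS_n$. We claim that $X^*$ can be coupled with $X$ so that
\begin{equation}\label{couple}
\|X-X^*\|/\sqrt n\to0\quad\text{in probability.}
\end{equation}
We can write $X=O\binom{\check Z_{1:n}}{W'}$, where $O$ is a uniform orthogonal matrix and $W'$ is a standard Gaussian $(M-k)\times n$ matrix. Put $A_{11}=(\check Z_{1:n}\check Z_{1:n}^T)^{1/2}$, $B_1=A_{11}^{-1}\check Z_{1:n}$ and $A_{21}=W'B_1^T$. Write $W'-A_{21}B_1=A_{22}B_2$, where the rows of $B_2$ form a uniformly random orthonormal basis of the row space. Then
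$$
X=O\begin{pmatrix}A_{11}&0\\A_{21}&A_{22}\end{pmatrix}\begin{pmatrix}B_1\\B_2\end{pmatrix}.
$$
The matrices $O$, $A_{21}$, $A_{22}$ and the pair $(B_1,B_2)$ are independent. Moreover $A_{21}$ is standard Gaussian, and $A_{22}^TA_{22}\sim\mathcal W_{M-k}(n-k)$.

We modify the two diagonal blocks, using the Bartlett and block decompositions of the Wishart law (\cite{Mui82}, Section 3.2).
\begin{itemize}
\item Replace $A_{11}$ by the square root of an independent $\mathcal W_k(n-M+k)$ matrix. Divided by $\sqrt n$, both matrices tend to $\sqrt{1-c}\,I$ in probability.
\item Write $A_{22}=O'R$, with $O'$ orthogonal and $R$ upper triangular with positive diagonal. The entries of $R$ are independent, standard Gaussian above the diagonal, with $R_{ii}^2\sim\chi^2_{n-k-i+1}$. Add an independent $\chi^2_k$ variable to each $R_{ii}^2$. The law of $A_{22}^TA_{22}$ becomes $\mathcal W_{M-k}(n)$, and the expected squared change in $A_{22}$ is $O(M/(n-M))=O(1)$.
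\end{itemize}
By the block decomposition, the modified matrix $A_*$ satisfies $A_*^TA_*\sim\mathcal W_M(n)$. It is independent of $O$ and $(B_1,B_2)$. Thus $X^*=OA_*\binom{B_1}{B_2}$ has the required conditional law, and \eqref{couple} holds.

Take $g$ as in the proof of Proposition~\ref{free}, for $\check Z$ and $h=0$. As a function of the data, it is bounded by $Cn$, it is $C\sqrt n$-Lipschitz, and $\int e^gd\gamma=1$. By \eqref{fg} and \eqref{couple},
$$\limsup\E|g(X^*)/n-E(c)|\le\eta .$$
Hence $K_n=H(X^*)\ge\E g(X^*)\ge n(E(c)-\eta)-o(n)$. Consider the test that rejects when $g(X^*)\ge n(E(c)-3\eta)$. It uses the data only through $\cS_n$. By Markov's inequality, its power is at least $2/3-o(1)$ for every $\Lambda$ and $U$. Under every null hypothesis $X^*\sim\gamma$, so its level is at most $e^{-n(E(c)-3\eta)}$. Let $\eta\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{ARCH}}

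Here $Q=q$ is a scalar, and $J(q)\sim q^2/4$ as $q\to0$. A non-degenerate scale mixture of Gaussian laws is not Gaussian. So $D(q)\ge H(Y_0^q)>0$ for $q>0$, and $c^*>0$.

\emph{Part 1.} We show that $D(q)=o(q^2)$. Put $\Delta=\sigma_1^2-1$, so that $\E\Delta=0$ and $\E\Delta^2<\infty$. Let
$$\mathcal E_L=\sigma(\varepsilon_t,\zeta_t:t\le-L),\qquad\mathcal G_q=\mathcal E_L\vee\sigma(Y^q_{1-L:0}).$$
Then $D(q)\le H(Y_1^q|\mathcal G_q)$. Given $\mathcal G_q$, the law of $Y_1^q$ is a mixture of the laws $\cN(0,1+q\Delta)$. Fix a large $R$, and split the mixture according to whether $\Delta\le R$, using the convexity of $\KL$.

On $\{\Delta>R\}$, use $\KL(\cN(0,1+x)\|\gamma)\le x^2$ for $x\ge0$. On $\{\Delta\le R\}$, bound $\KL$ by the $\chi^2$ divergence. For small $x,x'$, the densities of $\cN(0,1+x)$ and $\cN(0,1+x')$ have inner product $(1-xx')^{-1/2}$ in $L^2(\gamma)$. We obtain
$$
\frac{D(q)}{q^2}\le\E[\Delta^2\1_{\Delta>R}]+\frac12\,\E\frac{\E[\Delta\1_{\Delta\le R}|\mathcal G_q]^2}{\P(\Delta\le R|\mathcal G_q)}+O(q^2R^4).
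$$
As $q\to0$, the law of $Y^q_{1-L:0}$ given $\varepsilon$ and $\mathcal E_L$ tends to $\gamma$ in total variation. So the two conditional expectations converge in $L^1$ to those given $\mathcal E_L$. As $L\to\infty$, these converge to the unconditional ones, by the zero--one law. The ratio is bounded by $R^2$, so
$$
\limsup_{q\to0}\frac{D(q)}{q^2}\le\E[\Delta^2\1_{\Delta>R}]+\frac{(\E[\Delta\1_{\Delta\le R}])^2}{2\P(\Delta\le R)} .
$$
The right-hand side tends to $0$ as $R\to\infty$.

Thus $D/J\to0$ at $0$, and $c^*<\infty$. For $c^*/2\le c<c^*$, we have $D(Q_c)>cJ(Q_c)$. This keeps $Q_c$ bounded away from $0$, and hence $D(Q_c)$ as well.

\emph{Part 2.} Take $p<p'<4$. There are arbitrarily large $x$ with $\P(|Z_0|>x)\ge x^{-p'}$. For such $x$, put $q=(\log x)^2/x^2$. By symmetry of the noise,
$$a:=\P(|Y_0^q|>\log x)\ge\tfrac12x^{-p'},\qquad b:=\gamma(|y|>\log x)\le2e^{-(\log x)^2/2}.$$
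By data processing, $D(q)\ge a\log(a/b)-a\ge a$ for large $x$. Since $a/q^2\to\infty$ along these $x$, we get $c^*=\infty$. \qed

\begin{thebibliography}{}

\bibitem[Alquier et~al.(2020)]{ABDG}
Alquier, P., Bertin, K., Doukhan, P., and Garnier, R. (2020).
High-dimensional VAR with low-rank transition.
{\em Statistics and Computing}, 30(4):1139--1153. arXiv:1905.00959.

\bibitem[Aubin et~al.(2018)]{AMBKMZ18}
Aubin, B., Maillard, A., Barbier, J., Krzakala, F., Macris, N., and Zdeborov\'a, L. (2018).
The committee machine: computational to statistical gaps in learning a two-layers neural network.
In {\em Advances in Neural Information Processing Systems}, 31.

\bibitem[Auddy and Yuan(2023)]{AY23}
Auddy, A. and Yuan, M. (2023).
Large dimensional independent component analysis: statistical optimality and computational tractability.
arXiv:2303.18156.

\bibitem[Barbier(2021)]{Bar21}
Barbier, J. (2021).
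Overlap matrix concentration in optimal Bayesian inference.
{\em Information and Inference}, 10(2):597--623.

\bibitem[Barbier et~al.(2019)]{BKMMZ19}
Barbier, J., Krzakala, F., Macris, N., Miolane, L., and Zdeborov\'a, L. (2019).
Optimal errors and phase transitions in high-dimensional generalized linear models.
{\em Proceedings of the National Academy of Sciences}, 116(12):5451--5460.

\bibitem[Bardi and Evans(1984)]{BE84}
Bardi, M. and Evans, L.~C. (1984).
On Hopf's formulas for solutions of Hamilton--Jacobi equations.
{\em Nonlinear Analysis}, 8(11):1373--1381.

\bibitem[Barigozzi and D'Innocenzo(2026)]{BD26}
Barigozzi, M. and D'Innocenzo, E. (2026).
High-dimensional approximate factor models with score-driven dynamics: estimation and inference.
arXiv:2611.20030.

\bibitem[Basu et~al.(2019)]{BLM19}
Basu, S., Li, X., and Michailidis, G. (2019).
Low rank and structured modeling of high-dimensional vector autoregressions.
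{\em IEEE Transactions on Signal Processing}, 67(5):1207--1222.

\bibitem[Blanchard et~al.(2006)]{BKSSM06}
Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V., and M\"uller, K.-R. (2006).
In search of non-Gaussian components of a high-dimensional distribution.
{\em Journal of Machine Learning Research}, 7:247--282.

\bibitem[Brunk(1964)]{Bru64}
Brunk, H.~D. (1964).
Integral inequalities for functions with nondecreasing increments.
{\em Pacific Journal of Mathematics}, 14:783--793.

\bibitem[Buhot and Gordon(1998)]{BG98}
Buhot, A. and Gordon, M.~B. (1998).
Phase transitions in optimal unsupervised learning.
{\em Physical Review E}, 57:3326--3333.

\bibitem[Chen et~al.(2022)]{CMX22}
Chen, H.-B., Mourrat, J.-C., and Xia, J. (2022).
Statistical inference of finite-rank tensors.
{\em Annales Henri Lebesgue}, 5:1161--1189.

\bibitem[Chen et~al.(2025)]{CLZ25}
Chen, K., Lin, Y., and Zhu, Q. (2025).
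A robust and scalable estimation for high-dimensional volatility models.
arXiv:2510.17578.

\bibitem[Li et~al.(2017)]{LWY17}
Li, Z., Wang, Q., and Yao, J. (2017).
Identifying the number of factors from singular values of a large sample auto-covariance matrix.
{\em The Annals of Statistics}, 45(1):257--288.

\bibitem[Liptser and Shiryaev(2001)]{LS01}
Liptser, R.~S. and Shiryaev, A.~N. (2001).
{\em Statistics of Random Processes I}. Springer, second edition.

\bibitem[Miolane(2017)]{Mio17}
Miolane, L. (2017).
Fundamental limits of low-rank matrix estimation: the non-symmetric case.
arXiv:1702.00473.

\bibitem[Mourrat(2020)]{Mou20}
Mourrat, J.-C. (2020).
Hamilton--Jacobi equations for finite-rank matrix inference.
{\em The Annals of Applied Probability}, 30(5):2234--2260.

\bibitem[Muirhead(1982)]{Mui82}
Muirhead, R.~J. (1982).
{\em Aspects of Multivariate Statistical Theory}. Wiley.

\bibitem[Negahban and Wainwright(2011)]{NW11}
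Negahban, S. and Wainwright, M.~J. (2011).
Estimation of (near) low-rank matrices with noise and high-dimensional scaling.
{\em The Annals of Statistics}, 39(2):1069--1097.

\bibitem[Paul(2007)]{Pau07}
Paul, D. (2007).
Asymptotics of sample eigenstructure for a large dimensional spiked covariance model.
{\em Statistica Sinica}, 17(4):1617--1642.

\bibitem[Reeves and Pfister(2019)]{RP19}
Reeves, G. and Pfister, H.~D. (2019).
The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact.
{\em IEEE Transactions on Information Theory}, 65(4):2252--2283.

\bibitem[Reeves et~al.(2018)]{RPD18}
Reeves, G., Pfister, H.~D., and Dytso, A. (2018).
Mutual information as a function of matrix SNR for linear Gaussian channels.
In {\em IEEE International Symposium on Information Theory}.

\bibitem[Reimann and Van~den Broeck(1996)]{RV96}
Reimann, P. and Van~den Broeck, C. (1996).
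Learning by examples from a nonuniform distribution.
{\em Physical Review E}, 53:3989--3998.

\bibitem[Tieplova et~al.(2025)]{TLB25}
Tieplova, D., Lahiry, S., and Barbier, J. (2025).
Information-theoretic limits and approximate message-passing for high-dimensional time series.
arXiv:2501.13625.

\bibitem[Tieplova and Loubaton(2021)]{TL21}
Tieplova, D. and Loubaton, P. (2021).
On the largest singular values of certain large random matrices with application to the estimation of the minimal dimension of the state-space representations of high-dimensional time series.
arXiv:2110.11627.

\bibitem[Yang and Barron(1999)]{YB99}
Yang, Y. and Barron, A. (1999).
Information-theoretic determination of minimax rates of convergence.
{\em The Annals of Statistics}, 27(5):1564--1599.

\bibitem[Zheng et~al.(2025)]{ZJP25}
Zheng, F., Jedra, Y., and Proutiere, A. (2025).
Near-optimal rank adaptive inference of high dimensional matrices.
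arXiv:2510.08117.

\end{thebibliography}

\end{document}
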